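# A Short Proof of the PAC-Bayesian Transportation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian transportation bound of Miyaguchi (2019) controls how fast the generalization gap can grow along a data-dependent flow of posteriors. Its original proof perturbs the flow with Gaussian noise, puts a prior on the noise level, and tunes a scale through an implicit equation. We give a proof of about one page that needs none of these steps. At each fixed predictor, we condition on the bad event and split the empirical gradient into a drift and a martingale. The rest follows from the inequalities of Markov, Jensen and Cauchy–Schwarz and one line of calculus. We recover the theorem with its exact constants. The same proof replaces its $\ln\ln n$ term by $\ln 5$ and its Lipschitz condition by a second-moment condition.

## 1 INTRODUCTION

A generalization bound compares the risk $r(f)$ of a predictor with the empirical risk $\hat r_S(f)$ when $f$ is chosen after seeing the sample $S$. PAC-Bayesian bounds (McAllester, 1999) make this comparison on average over a posterior, at a price given by its Kullback–Leibler (KL) divergence from a prior. For a point mass, that price is usually infinite.

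Miyaguchi (2019) avoids this obstacle by moving the posterior continuously and bounding the time derivative of the gap. The integral of his *transportation bound* can be finite even when the flow ends at a point mass. The proof has to overcome two difficulties.

- **(I1)** The direction of motion depends on the data. It ranges over a Hilbert space, and no dimension factor may appear.
- **(I2)** The bound involves two velocities, and only the smaller one may multiply the KL term. Their ratio also depends on the data.

The original argument treats (I1) by randomizing the direction and (I2) by randomizing and optimizing scales. We treat both with one identity between vectors, in which no direction or scale occurs. This gives two contributions.

- **(C1)** A short, self-contained proof of the transportation bound, with the original constants, for every sample size and every separable Hilbert space.
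- **(C2)** From the same proof, a bound without the iterated logarithm that allows unbounded, heavy-tailed gradients.

Section 2 fixes the setting. Section 3 states the theorem, sketches the proof and compares it with earlier work. Section 4 illustrates (C2), and Section 5 concludes. The complete proof is in Appendix A.

## 2 PROBLEM SETTING

We recall the one PAC-Bayesian fact that we need, and then the setting of Miyaguchi (2019).

### 2.1 The PAC-Bayesian Step

Write $QX$ for the integral of $X$ under $Q$. For a prior $U$, a posterior $Q$ and $\delta\in(0,1)$, put

$$H_\delta(Q,U)=\mathrm{KL}(Q,U)+\ln\frac1\delta,$$

where $\mathrm{KL}(Q,U)=Q\ln\frac{dQ}{dU}$ if $Q\ll U$ and $+\infty$ otherwise. Every bounded measurable $X$ satisfies

$$QX\le \mathrm{KL}(Q,U)+\ln U e^{X} \tag{1}$$

(Donsker and Varadhan, 1975). Indeed, when the divergence is finite, Jensen's inequality gives $QX-\mathrm{KL}(Q,U)=Q\ln\big(e^X/\tfrac{dQ}{dU}\big)\le\ln Ue^X$.

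### 2.2 Mathematical Formulation

**Basic Notation.** The sample is $S=(z_1,\dots,z_n)\sim P^n$, and $P_S$ is its empirical distribution. The predictors form a subset $\mathcal F$ of a separable Hilbert space $\mathcal H$. The loss $\ell(f,z)$ is Fréchet differentiable in $f$. The risk is $r(f)=P\ell(f,\cdot)$, and the deviation function is

$$\Delta(f,z)=r(f)-\ell(f,z).$$

Each $f$ carries a symmetric nonnegative operator $\Sigma(f)$ on $\mathcal H$, which need not be invertible or compact. The local norm of $h=\Sigma(f)u$ is $|h|_{\mathcal T_f}=\langle u,\Sigma(f)u\rangle^{1/2}$, and $|h|_{\mathcal T_f}=\infty$ outside the range of $\Sigma(f)$. Define the normalized gradient

$$x_f(z)=\Sigma(f)^{1/2}\nabla\Delta(f,z).$$

For $h=\Sigma(f)u$, the vector $v=\Sigma(f)^{1/2}u$ satisfies

$$|v|=|h|_{\mathcal T_f},\qquad \langle v,x_f(z)\rangle=\langle h,\nabla\Delta(f,z)\rangle\quad\text{for all }z. \tag{2}$$

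**Conventions.** As in the original proof (Miyaguchi, 2019, Appendix B.3), all maps are taken to be measurable, and derivatives may be taken under expectations. We use the latter in the same two places as that proof does. One is the chain rule (3) below. The other is $P\nabla\Delta(f,\cdot)=0$, which comes from $P\Delta\equiv0$ and gives $Px_f=0$.

**Assumption 1 (Lipschitz condition).** For all $f$ and $z$,

$$\lim_{\rho\to0}\ \sup_{|g-f|_{\mathcal T_f}\le\rho}\frac{|\Delta(g,z)-\Delta(f,z)|}{\rho}\le L_\Delta .$$

This is the hypothesis of the original theorem. The step $g-f=\varepsilon\Sigma(f)\nabla\Delta(f,z)$ has local norm $\varepsilon|x_f(z)|$ and changes $\Delta$ by $\varepsilon|x_f(z)|^2+o(\varepsilon)$. So the assumption gives $|x_f(z)|\le L_\Delta$, which is the form used in the original proof. In particular, it implies the following weaker condition.

**Assumption 2 (Second-moment condition).** $P|x_f|^2\le L_\Delta^2$ for all $f$.

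## 3 MAIN RESULT

Section 3.1 recalls the quantities in the bound, Section 3.2 states it, and Section 3.3 discusses the proof and its antecedents.

### 3.1 Flows and Velocities

The following definitions are those of Miyaguchi (2019).

**Definition 1 (Posterior flow).** A posterior flow consists of an initial law $Q_0$ and a random time-dependent vector field $\xi$ such that

$$df_t=\xi_t(f_t,\omega)\,dt,\qquad f_0\sim Q_0,$$

almost surely has a solution for $t\ge0$. The law of $f_t$ is $Q_t^\xi$. The mean flow is $\mu_t(f)=\mathbb E[\xi_t(f_t,\omega)\mid f_t=f]$, and the deviation at time $t$ is $D_t(\xi;S)=Q_t^\xi P_S\Delta$.

**Definition 2 (Velocities).** The Wasserstein velocity and the deviation-based velocity are

$$W_t(\xi)=\Big(\mathbb E_{f\sim Q_t^\xi}|\mu_t(f)|_{\mathcal T_f}^2\Big)^{1/2},\qquad V_t(\xi;S)=\Big(Q_t^\xi\,\frac{P+P_S}{2}\langle\mu_t,\nabla\Delta\rangle^2\Big)^{1/2}.$$

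Differentiating along a trajectory and conditioning on $f_t$ gives

$$\frac{d}{dt}D_t(\xi;S)=\mathbb E\big\langle\xi_t(f_t,\omega),P_S\nabla\Delta(f_t,\cdot)\big\rangle=Q_t^\xi\langle\mu_t,P_S\nabla\Delta\rangle. \tag{3}$$

### 3.2 The Transportation Bound

**Theorem 1 (Transportation bound).** Fix a prior $U$ on $\mathcal F$, a sample size $n\ge1$ and $\delta\in(0,1)$. Suppose that either

- **(a)** Assumption 1 holds and $c=c(n):=\ln\big(e+\ln^2(2n^2)\big)$, or
- **(b)** Assumption 2 holds and $c=\ln5$.

Then, with probability at least $1-\delta$ over $S$, every posterior flow $\xi$ and every $t\ge0$ satisfy

$$\frac{d}{dt}D_t(\xi;S)\le 2V_t(\xi;S)\sqrt{\frac{H_\delta(Q_t^\xi,U)+c}{n}}+\frac{2L_\Delta W_t(\xi)}{\sqrt n}. \tag{4}$$

The right side is read as $+\infty$ when $W_t(\xi)=\infty$. See Appendix A for the proof.

**Remark (Relation to the original statement).** Part (a) is the main theorem of Miyaguchi (2019). Part (b) has a weaker hypothesis and, for every $n\ge2$, a smaller value of $c$. We prove (b) and read off (a).

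### 3.3 Comparison with Existing Arguments

**Conditioning (Proof Sketch).** Fix a predictor $f$. Let $R_f(S)$ be the smallest value of the complexity term that makes the bound true at $f$ in all directions at once. By Cauchy–Schwarz and (1), it suffices to show that $\mathbb E_S\, e^{R_f}\le5$.

To estimate the tail of $R_f$, condition the sample on $\{R_f>s\}$, an event of probability $q$. Each observation now has a density $p_i$ with respect to $P$, given the earlier ones. The weights $(p_i-1)/(p_i+1)$ split $\sum_i x_f(z_i)$ into a drift and a martingale.

The martingale has mean square at most $nL_\Delta^2$, however small $q$ is. This produces the second term of (4). The drift produces the first term, with the sum of the squared weights playing the part of the complexity. That sum has mean at most $\frac65\ln\frac1q$, so $s$ can be large only if $q$ is exponentially small.

**Miyaguchi (2019).** The original proof is the only earlier proof of Theorem 1(a) that we know. It has five stages.

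1. It derives an exponential-moment inequality by Rademacher symmetrization.
2. It lifts the prior and posterior to $\mathbb R\times\mathcal F^2$. The new coordinates are a Gaussian direction and its log-variance, which has a Cauchy prior.
3. It estimates the lifted KL divergence and optimizes the noise level.
4. It rescales the flow by the solution of an implicit equation involving a clipped velocity ratio. Bounding this solution from both sides yields $c(n)$.
5. It removes, by spectral approximation, the trace-class restriction on $\Sigma$ that the Gaussian measures impose.

None of these stages occurs here. The two proofs share the chain rule (3) and the standard use of (1) with Markov's inequality.

**The Transportation Method.** Conditioning a product measure on an event and then applying the chain rule for entropy is the method of Marton (1996); see also Dembo (1997). Our weights are a smooth substitute for the weights $(1-1/p)_+$ and $(1-p)_+$ of her maximal coupling, and we never construct a coupling. Bounding the energy of a drift by an entropy is a discrete analogue of Föllmer's drift (see Lehec, 2013).

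The quantity $P[(p-1)^2/(p+1)]$ that arises is the triangular discrimination (Topsøe, 2000). Comparing it with the KL divergence through second derivatives is also a known device (see Taneja, 2005). We prove everything that we use from these sources.

**Self-Normalized Bounds.** Normalization by the sum of the true and empirical variances appears in Panchenko (2003), who combines symmetrization with Talagrand's concentration inequality. Our Lemma 2 belongs to that family. Its direction-dependent form resembles the guarantee of Lugosi and Mendelson (2020), which concerns a different mean estimator and assumes moment equivalence. Gaussian-mixture and variational methods give related bounds with a fixed regularizer and a log-determinant (see Chugg and Ramdas, 2025). Lemma 2 has no regularizer to choose.

**Other Chaining and Transport Bounds.** Audibert and Bousquet (2007) combine PAC-Bayesian analysis with discrete chaining. Chu and Raginsky (2023) chain along couplings of posteriors. Their change of measure is applied to a squared normalized increment, as ours is, but their chained bounds involve divergences between couplings. Beck, Ochs and Fadili (2026) replace the KL divergence by a transport cost under a regularity condition on the gap. These are different statements from (4).

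## 4 LEAST SQUARES WITH UNBOUNDED DATA

Part (b) covers natural problems that part (a) does not. Let $z=(w,y)\in\mathcal H\times\mathbb R$ have finite fourth moments, and let $\ell(f,z)=\frac12(\langle f,w\rangle-y)^2$. Centering does not increase a second moment, so

$$P|\nabla\Delta(f,\cdot)|^2\le P\big[(\langle f,w\rangle-y)^2|w|^2\big]\le(1+|f|^2)\,P\big[(|w|^2+y^2)|w|^2\big].$$

Thus Assumption 2 holds with $\Sigma(f)=I/(1+|f|^2)$ and $L_\Delta^2=P[(|w|^2+y^2)|w|^2]$.

By contrast, suppose that $(w,y)$ is standard Gaussian in $\mathbb R^{d+1}$. Then $\langle h,\nabla\Delta(f,z)\rangle$ is unbounded in $z$ for every $h\ne0$. Assumption 1 forces $\Sigma\equiv0$, and the bound in (a) is infinite whenever the mean flow is nonzero.

## 5 CONCLUDING REMARKS

The transportation bound reduces to a concentration inequality for the gradient at a single predictor, followed by the usual change of measure. That inequality has a direct proof in which directions are never randomized, which is why no scale has to be tuned and no $\ln\ln n$ term appears. We kept the two leading constants equal to $2$ to match the original statement, and have not determined their best values.

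## A COMPLETE PROOF OF THEOREM 1

Section A.1 treats a single predictor, and Section A.2 averages over the posterior.

### A.1 A Single Predictor

Let $x$ be an $\mathcal H$-valued function of $z$ with $Px=0$ and $P|x|^2\le L^2$. Put $\sigma_S(v)=\big(\frac{P+P_S}{2}\langle v,x\rangle^2\big)^{1/2}$. Let $R(S)$ be the least $s\ge0$ such that

$$\langle v,P_Sx\rangle\le2\sigma_S(v)\sqrt{\frac sn}+\frac{2L|v|}{\sqrt n}\qquad\text{for all }v\in\mathcal H. \tag{5}$$

Since $\langle v,P_Sx\rangle\le\sqrt2\,\sigma_S(v)$, this least value exists and $R\le n/2$. By continuity it suffices to test (5) on a countable dense set of $v$. Hence $R$ is measurable, jointly with any parameter on which $x$ depends measurably.

**Lemma 2.** $\Pr\{R>s\}\le e^{-5s/4}$ for all $s\ge0$. Consequently $\mathbb E\,e^R\le5$.

*Proof.* Suppose that $B=\{R>s\}$ has probability $q>0$, and let $\mathbb E_B$ denote expectation conditional on $B$. Put $q_i=\Pr(B\mid z_1,\dots,z_i)$, so that $q_0=q$ and $q_n=1$ on $B$. Conditionally on $B$ and $z_1,\dots,z_{i-1}$, the observation $z_i$ has density

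$$p_i(z)=\frac{q_i(z_1,\dots,z_{i-1},z)}{q_{i-1}(z_1,\dots,z_{i-1})}$$

with respect to $P$. The denominators are positive almost surely on $B$, and $\prod_ip_i(z_i)=1/q$ there. Set $a_i=(p_i-1)/(p_i+1)\in[-1,1]$ and split

$$nP_Sx=\sum_{i=1}^n\Big(a_i(z_i)x(z_i)+P[a_ix]\Big)+\underbrace{\sum_{i=1}^n\Big(\big(1-a_i(z_i)\big)x(z_i)-P[a_ix]\Big)}_{M}.$$

Let $A=\sum_i\big(a_i(z_i)^2+Pa_i^2\big)$. Cauchy–Schwarz gives, for every $v$,

$$n\langle v,P_Sx\rangle\le\sqrt{2nA}\;\sigma_S(v)+|M|\,|v|. \tag{6}$$

We now bound $M$ and $A$ under the conditioned law.

*The martingale.* Since $p_i(1-a_i)=1+a_i$ and $Px=0$,

$$P[p_i(1-a_i)x]=P[a_ix],\qquad P\big[p_i(1-a_i)^2|x|^2\big]=P\big[(1-a_i^2)|x|^2\big]\le L^2.$$

So the terms of $M$ are martingale differences, each with second moment at most $L^2$. By orthogonality,

$$\mathbb E_B|M|^2\le nL^2. \tag{7}$$

*The drift.* For $p\ge0$,

$$\frac{(p-1)^2}{p+1}\le\frac65\,(p\ln p-p+1).$$

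Indeed, both sides and their first derivatives vanish at $p=1$. The second derivatives satisfy $\frac8{(p+1)^3}\le\frac{32}{27p}\le\frac6{5p}$, by the AM–GM inequality for $p,\frac12,\frac12$. As $Pp_i=1$, it follows that

$$\mathbb E_BA=\mathbb E_B\sum_iP\frac{(p_i-1)^2}{p_i+1}\le\frac65\,\mathbb E_B\sum_iP[p_i\ln p_i]=\frac65\,\mathbb E_B\sum_i\ln p_i(z_i)=\frac65\ln\frac1q. \tag{8}$$

*Conclusion.* By (7) and Markov's inequality, $|M|\le2L\sqrt n$ with conditional probability at least $3/4$. When this happens, (6) shows that $R\le A/2$, and hence $A>2s$. Together with (8), this gives

$$\frac34\cdot2s\le\mathbb E_BA\le\frac65\ln\frac1q,$$

that is, $q\le e^{-5s/4}$. Finally, $\mathbb E\,e^R=1+\int_0^\infty e^s\Pr\{R>s\}\,ds\le5$. ∎

### A.2 Averaging over the Posterior

*Proof of Theorem 1.* Suppose that Assumption 2 holds. Let $R_f(S)$ be the variable of Lemma 2 for $x=x_f$ and $L=L_\Delta$. By Tonelli's theorem and Markov's inequality,

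$$\mathbb E_{f\sim U}\,e^{R_f(S)}\le5/\delta$$

with probability at least $1-\delta$. This event does not refer to any flow or time. Fix a sample in it. By (1),

$$\mathbb E_{f\sim Q}\,R_f(S)\le H_\delta(Q,U)+\ln5\qquad\text{for every posterior }Q. \tag{9}$$

Take any $\xi$ and $t$ with $W_t(\xi)<\infty$. For $Q_t^\xi$-almost every $f$, the vector $\mu_t(f)$ lies in the range of $\Sigma(f)$. At such $f$, (2) and (5) give

$$\langle\mu_t,P_S\nabla\Delta\rangle\le2\Big(\frac{P+P_S}2\langle\mu_t,\nabla\Delta\rangle^2\Big)^{1/2}\sqrt{\frac{R_f(S)}n}+\frac{2L_\Delta|\mu_t|_{\mathcal T_f}}{\sqrt n}.$$

Integrate against $Q_t^\xi$, using (3) on the left and Cauchy–Schwarz on each term on the right:

$$\frac d{dt}D_t(\xi;S)\le2V_t(\xi;S)\sqrt{\frac{\mathbb E_{f\sim Q_t^\xi}R_f(S)}{n}}+\frac{2L_\Delta W_t(\xi)}{\sqrt n}.$$

Now (9) proves (b).

For $n\ge2$, part (a) follows because Assumption 1 implies Assumption 2 and $c(n)\ge\ln(e+\ln^28)>\ln5$. For $n=1$, combining (2), (3) and $|x_f|\le L_\Delta$ gives $\frac d{dt}D_t(\xi;S)\le L_\Delta W_t(\xi)$ for every sample, which already implies (4). ∎
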